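# How Far Bias Can Move: Sharp Limits on Bias Reversals in High-Dimensional Least-Squares SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Nobahari, Baratin and Sarao Mannelli showed that a linear classifier trained on two Gaussian clusters can switch twice between the sub-populations it favours. We determine how far this phenomenon extends in their teacher-mixture model with any number of clusters, divided into two groups of masses $\rho$ and $1-\rho$. We study the high-dimensional limit of online SGD on the squared loss, started at zero, with a constant learning rate bounded away from every cluster's stability threshold. As $\delta\to0$, the largest possible number of reversals of the loss gap with size at least $\delta$ is
$$(1+o(1))\,\frac{\log(1/\delta)}{2\pi\rho(1-\rho)\,\delta}.$$
With at most $m$ clusters, the largest total variation of the gap is $(\log m+O(1))/(\pi\rho(1-\rho))$. Both laws are attained with a single teacher, equal variances and balanced labels in each group. The examples need very widely separated timescales, and we prove that this is unavoidable. No such law holds for accuracy: with $O(n)$ clusters, the loss gap can vanish identically while the accuracy gap swings $n$ times between nearly $+1$ and nearly $-1$.

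## 1 Introduction

A fairness audit examines a model at one moment of training, and its verdict may not survive further training. Experiments show that measured bias varies considerably along a single run [3]. Jain et al. [1] gave a solvable account of this effect in the teacher-mixture (TM) model of [2]. For two clusters with opposite means, they solved the high-dimensional dynamics of stochastic gradient descent (SGD) and exhibited three phases, governed in turn by label imbalance, variance and representation. The two group losses cross between consecutive phases.

Their model allows any number of clusters, and real sub-populations are themselves heterogeneous. It is therefore natural to ask how much further the picture can go. How many times can training transfer an advantage of a given size from one group to the other? How far can the loss gap travel in total?

A first answer comes from bounding the change in bias by the distance that the classifier moves. This gives $O(\delta^{-2})$ reversals of size $\delta$. With the optimal path-length bound for quadratics [4], it gives total variation $O(\sqrt{\log\kappa})$, where $\kappa$ bounds the ratio of timescales. We show that the true orders are $\delta^{-1}\log(1/\delta)$ and $\log\log\kappa$, and we find the leading constants.

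All our results concern the setting of Section 2: a linear student, the squared loss, zero initialisation, a constant learning rate that is uniformly stable on every cluster, and dimension tending to infinity first. The contributions are as follows.

- **Upper bounds.** Over any $n$ consecutive time intervals, the absolute changes of the loss gap sum to at most $(\log n+O(1))/(\pi\rho(1-\rho))$. The total variation obeys the same bound, with $n$ replaced by the number of timescales or by the smaller of the two groups' cluster counts (Theorem 3.3).
- **Matching examples.** Explicit mixtures attain these bounds. They give the exact asymptotics of the number of reversals and of the total variation, for every $\rho$ (Theorems 3.4 and 3.5).
- **Zero shift.** If covariances may have finite-rank spikes, two centred Gaussians already produce the reversal law, with the sharp constant multiplied by $2/\pi$ (Theorem 4.1).
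- **Loss versus accuracy.** Equal losses at all times are compatible with arbitrarily many almost complete reversals of accuracy (Theorem 4.2).

### 1.1 Further related works

**Dynamics of bias.** The description of online SGD by order parameters goes back to work such as [5] and is rigorous in great generality [6]. Collins-Woodfin and Seroussi [7] treat many anisotropic classes with commuting covariances. Bachoc et al. [8] bound from below the additional training needed before a minority is learnt. These works derive dynamics or durations. We know of no earlier sharp bound on the number of sizeable reversals, or on the total variation, of a group loss gap.

**Non-monotone learning curves.** Features learnt at different speeds produce epoch-wise double descent [9], and geometrically spaced scales have been used to design multiple descents [10]. Our examples use the same spacing. Gupta et al. [4] prove that the worst-case path length of gradient flow on a quadratic in dimension $p$ has order $\min\{\sqrt p,\sqrt{\log\kappa}\}$. Our bounds therefore cannot follow from path length alone. Gusev et al. [11] show that the accuracy of a linear network can rise while the loss has barely changed, then collapse and recover. Theorem 4.2 also exploits the insensitivity of accuracy to the scale of predictions.

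**Triangular truncation.** Deleting the entries below the diagonal can increase the norm of an $n\times n$ matrix by a factor of order $\log n$, as Hilbert-type matrices show [12]. The sharp constant $1/\pi$ is known [13, 14], and our Lemma B.1 is this classical estimate. Its dependence on rank goes back to Macaev's theorem [15]. Pairing a Hilbert-type matrix with a geometric spectrum is a standard source of counterexamples in operator theory; see [16, 17] for constructions in this spirit. Our contribution is to reduce bias dynamics to triangular truncation without losing the constant, and to build mixtures whose gap oscillates around zero at the extremal rate.

## 2 Problem setup

**Data distribution.** A sample belongs to cluster $j\in\{1,\dots,m\}$ with probability $\rho_j>0$, and then
$$x\sim\mathcal N(\mu_j,\ \Delta_jI_d+K_j),\qquad y=\operatorname{sign}(u_j\cdot x).$$
Here $\Delta_j>0$. The means $\mu_j$, the unit teachers $u_j$ and the matrices $K_j\succeq0$ are supported on the first $p$ coordinates and do not depend on $d$. We split $x=(x_\parallel,x_\perp)\in\mathbb R^p\times\mathbb R^{d-p}$.

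The *TM model* is the case where all $K_j=0$. It is the model of [1], with $\mu_j=v_j/\sqrt d$ and $u_j=\overline w_j/\sqrt d$; by rotation invariance, our convention amounts to fixing the overlaps of these vectors. We call the general case the *spiked TM model*.

Each cluster carries a group label $\sigma_j\in\{+1,-1\}$. Group $\pm$ contains $m_\pm$ clusters, and group $+$ has mass $\rho\in(0,1)$. We write
$$\beta=1-2\rho,\qquad \Delta=\sum_j\rho_j\Delta_j .$$

**Model.** The student predicts $\hat y=w\cdot x/\sqrt d$. It starts from $w^0=0$ and uses a fresh sample at each step:
$$w^{k+1}=w^k+\frac{\eta}{\sqrt d}\,(y^k-\hat y^k)\,x^k .$$
Fix $\gamma\in(0,2)$. An *instance* is a mixture together with a learning rate $\eta>0$ such that $\eta\Delta_j\le\gamma$ for all $j$. The value $\eta\Delta_j=2$ is the stability threshold for training on cluster $j$ alone [1].

A TM instance is *homogeneous* if all $\Delta_j=1$, all teachers coincide, and each group's distribution is invariant under $x\mapsto-x$. Both groups then have mean zero and exactly balanced labels.

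## 3 SGD analysis

We first record the limiting dynamics, then bound the motion of the bias, and finally show that the bounds are attained. Proofs are in the Appendix.

### 3.1 Order parameters

We use $\theta=w_\parallel/\sqrt d$ and $q=\|w_\perp\|^2/d$. These determine the order parameters of [1] through $M_j=\theta\cdot\mu_j$, $R_j=\theta\cdot u_j$ and $Q=\|\theta\|^2+q$. On cluster $j$, the prediction has the same joint law with $y$ as
$$\hat y=\theta\cdot x_\parallel+\sqrt{\Delta_jq}\;\zeta, \tag{1}$$
where $\zeta$ is an independent standard Gaussian. The loss on cluster $j$ is thus $\epsilon_j=\mathbb E_j(y-\theta\cdot x_\parallel)^2+\Delta_jq$. Put
$$H=\mathbb E[x_\parallel x_\parallel^\top]\succeq\Delta I,\qquad b=\mathbb E[y\,x_\parallel].$$
The next lemma is the concentration theorem of [1] in these coordinates, with spikes allowed.

**Lemma 3.1.** *Measure time by $t=\eta k/d$. As $d\to\infty$, the pair $(\theta,q)$ converges in probability, uniformly on bounded time intervals, to the solution of*
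$$\dot\theta=b-H\theta,\qquad \dot q=-2\Delta q+\eta\sum_j\rho_j\Delta_j\epsilon_j,\qquad \theta(0)=0,\quad q(0)=0. \tag{2}$$

Let $\epsilon_\pm(t)$ be the mean loss of group $\pm$ along this solution. The *bias* and its *total variation* are
$$G(t)=\epsilon_+(t)-\epsilon_-(t),\qquad V=\int_0^\infty|\dot G(t)|\,dt .$$
A function has *$n$ reversals of size $\delta$* if there are times $t_0<\dots<t_n$ at which its values alternate in sign and have modulus at least $\delta$. Let $N_\delta$ be the supremum of such $n$ for $G$, or zero if there is none.

The *number of timescales* $\nu$ is the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain an eigenvalue of $H$. In the TM model the spectrum of $H$ lies in $[\Delta,\kappa\Delta]$, where
$$\kappa=1+\frac1\Delta\sum_j\rho_j\|\mu_j\|^2,\qquad\text{so}\qquad \nu\le2+\log_2\kappa . \tag{3}$$
For two opposite clusters, $\kappa$ is the ratio $\tau_R/\tau_M$ of the timescales identified in [1].

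### 3.2 Bounding the motion of bias

Let $a=H^{-1/2}b$. The vector $r(t)=e^{-tH}a$ is the part of the optimal predictor that has not yet been learnt, in whitened coordinates. The second moments of the groups are compared by
$$A=H^{-1/2}\,\mathbb E[\sigma\,x_\parallel x_\parallel^\top]\,H^{-1/2},$$
where $\sigma$ is the group label of the sample.

**Lemma 3.2.** *In every spiked TM instance, $\|a\|\le1$, $\|A\|\le1$, and*
$$2\rho(1-\rho)\,G(t)=\langle Ar(t),r(t)\rangle+R(t),$$
*where $R$ has total variation at most $18+4/(2-\gamma)$.*

The remainder $R$ includes the whole effect of SGD noise. Only the quadratic term can produce unbounded motion.

**Theorem 3.3.** *Let $C_\gamma=46+7/(2-\gamma)$. Every spiked TM instance satisfies the following.*

*(a) For all $n\ge1$ and $0\le t_0<\dots<t_n$,*
$$\sum_{i=1}^n|G(t_i)-G(t_{i-1})|\le\frac{\log n+C_\gamma}{\pi\rho(1-\rho)} .$$

*(b) The total variation satisfies*
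$$V\le\frac{\log\nu+C_\gamma}{\pi\rho(1-\rho)}.$$

*(c) If all $K_j=0$, then also*
$$V\le\frac{\log\min\{m_+,m_-\}+C_\gamma}{\pi\rho(1-\rho)}.$$

The proof writes $e^{-tH}$ as an average of spectral projections. Gradual learning then becomes an average of processes that learn each feature in a single jump. For those processes, the accumulated change of bias is a triangular sum. We have not optimised $C_\gamma$.

### 3.3 Attaining the bounds

**Theorem 3.4.** *Fix $\rho\in(0,1)$ and $\gamma\in(0,2)$. As $\delta\to0$,*
$$\sup N_\delta=(1+o(1))\,\frac{\log(1/\delta)}{2\pi\rho(1-\rho)\,\delta}.$$
*The supremum may be taken over all spiked TM instances, over all TM instances, or over homogeneous instances with any one fixed learning rate $\eta\in(0,\gamma]$.*

**Theorem 3.5.** *Fix $\rho\in(0,1)$ and $\gamma\in(0,2)$, and let $n\ge2$. Over TM instances satisfying any one of the constraints $m\le n$, $\min\{m_+,m_-\}\le n$ or $\nu\le n$,*
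$$\sup V=\frac{\log n+O(1)}{\pi\rho(1-\rho)},$$
*where the $O(1)$ term is bounded in terms of $\gamma$ alone. Over TM instances with $\kappa\le\bar\kappa$,*
$$\sup V=(1+o(1))\,\frac{\log\log\bar\kappa}{\pi\rho(1-\rho)}\qquad(\bar\kappa\to\infty).$$
*Both statements remain true for homogeneous instances with any one fixed $\eta\in(0,\gamma]$.*

Each reversal example is certified by strict inequalities at finitely many times. By Lemma 3.1, SGD itself displays these reversals with probability tending to one as $d\to\infty$. Conversely, fix an instance, a time horizon and $0<\delta'<\delta$. With probability tending to one, SGD makes at most $N_{\delta'}$ reversals of size $\delta$ within that horizon.

## 4 Insights

### 4.1 What drives repeated reversals

At $\rho=1/2$, the groups of a homogeneous instance agree in label balance, variance, representation and teacher. Such instances are nevertheless extremal. Their groups differ in the *correlations* between features that are learnt at different times.

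Learning one feature changes the gap through its correlations with the features still to be learnt. In our examples these correlations decay like $1/l$ with the lag $l$, and their sign alternates from one feature to the next. With $p$ equally important features, a typical step lowers the overall loss by about $1/p$ but moves the gap by order $(\log p)/p$.

Three ingredients are necessary for this effect.

1. *Non-commuting second moments.* If the two groups' second-moment matrices commute, then $A$ and $H$ are simultaneously diagonal. The quadratic term in Lemma 3.2 then has variation at most $1$.
2. *Heterogeneity in both groups.* In the TM model, if either group is a single cluster, Theorem 3.3(c) bounds $V$ in terms of $\rho$ and $\gamma$, however complex the other group is.
3. *Widely separated timescales.* Suppose that a TM instance has $N_\delta\ge c\log(1/\delta)/(2\pi\rho(1-\rho)\delta)$ for some $c>0$. Since $2\delta N_\delta\le V$, Theorem 3.3(b) and (3) give $2+\log_2\kappa\ge e^{-C_\gamma}\delta^{-c}$.

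### 4.2 Zero shift

Many clusters are only one way to create correlations. Anisotropy does the same in the centred two-cluster setting of [1].

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and $\gamma\in(0,2)$. Over spiked TM instances with all $\mu_j=0$,*
$$\sup N_\delta=(1+o(1))\,\frac{\log(1/\delta)}{\pi^2\rho(1-\rho)\,\delta}\qquad(\delta\to0).$$
*The same asymptotics hold with one cluster per group, a common teacher and $\Delta_1=\Delta_2=1$.*

The extra factor $2/\pi$ is the fraction of the variance of a sign label that a linear predictor can explain on centred Gaussian data.

### 4.3 Loss versus accuracy

The fairness criterion in [1] is equality of accuracy, which the theory there tracks through the squared loss. For general mixtures, the loss gap gives no control of the accuracy gap. For $t>0$, let $\operatorname{err}_\pm(t)=\mathbb P(y\hat y<0\mid\sigma=\pm1)$, with $\hat y$ given by (1) and (2).

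**Theorem 4.2.** *Let $\rho,\delta\in(0,1)$, $\eta\in(0,\gamma]$ and $n\ge1$. There is a homogeneous instance with these values of $\rho$ and $\eta$, and at most $4n+12$ clusters, such that $G(t)=0$ for every $t$, while $\operatorname{err}_+-\operatorname{err}_-$ has $n$ reversals of size $\delta$.*

The total variation of the accuracy gap can therefore grow linearly in $m$, whereas that of the loss gap grows at most logarithmically. In this example rare clusters steer the early dynamics, and typical predictions are small in magnitude while the swings occur.

## 5 Conclusion

In the high-dimensional least-squares dynamics studied here, the double crossing of [1] extends to arbitrarily many reversals, with a sharp trade-off between their number and their size. The total motion of the loss gap is unbounded, but grows only logarithmically with the number of clusters and doubly logarithmically with the ratio of timescales.

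These are worst-case results. They do not say how common repeated reversals are on natural data, and they do not cover nonlinear students, time-varying learning rates or reweighting. Theorem 4.2 shows that a guarantee on accuracy throughout training requires more than equalising the squared losses.

# Appendix

## A Notation and limiting dynamics

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\operatorname{TV}(f)$ for total variation on $[0,\infty)$. Since $1+\beta=2(1-\rho)$ and $\beta-1=-2\rho$,
$$2\rho(1-\rho)\,G=\mathbb E\big[(\sigma+\beta)(y-\hat y)^2\big],\qquad|\sigma+\beta|\le2. \tag{A.1}$$

**Proof of Lemma 3.1.** Let $\theta_\perp=w_\perp/\sqrt d$ and $D=y-\theta\cdot x_\parallel-\theta_\perp\cdot x_\perp$. In one step, $\theta$ and $q$ change by
$$\frac\eta dD\,x_\parallel\qquad\text{and}\qquad\frac{2\eta}dD\,\theta_\perp\cdot x_\perp+\frac{\eta^2}{d^2}D^2\|x_\perp\|^2 .$$
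Given cluster $j$, the vector $x_\perp\sim\mathcal N(0,\Delta_jI)$ is independent of $(x_\parallel,y)$, and $\mathbb E_j(\|x_\perp\|^2/d-\Delta_j)^2=O(1/d)$. While $(\theta,q)$ stays in a bounded set, every moment of $D$, $x_\parallel$, $\theta_\perp\cdot x_\perp$ and $\|x_\perp\|^2/d$ is bounded uniformly in $d$. The increment therefore has conditional mean $\eta/d$ times the vector field in (2), up to $O(d^{-3/2})$. Its conditional second moment is $O(d^{-2})$.

Stop the process when its distance from the solution of (2) first exceeds $1$. Over $O(d)$ steps, Doob's inequality bounds the supremum of the martingale part by $O(d^{-1/2})$ in $L^2$. The vector field is locally Lipschitz, so Grönwall's inequality bounds the stopped distance by $O(d^{-1/2})$ in probability. In particular, the probability of stopping within the horizon tends to zero. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 3.2

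Put $X=H^{-1/2}x_\parallel$ and $e=y-a\cdot X$. Then $\mathbb E[XX^\top]=I$, $\mathbb E[eX]=0$ and $\mathbb Ee^2=1-\|a\|^2$. Hence $\|a\|\le1$. Also $A=\mathbb E[\sigma XX^\top]$ lies between $-I$ and $I$.

Solving (2) gives $y-\theta(t)\cdot x_\parallel=e+r(t)\cdot X$. Let $c=\mathbb E[\sigma eX]$, so that $\|c\|^2\le\mathbb Ee^2$ by Cauchy–Schwarz. By (A.1), the claimed identity holds with
$$R=\mathbb E[(\sigma+\beta)e^2]+2c\cdot r+\beta\|r\|^2+q\sum_j\rho_j(\sigma_j+\beta)\Delta_j .$$
In an eigenbasis of $H$, each coordinate of $r$ moves monotonically to zero. Thus $\operatorname{TV}(2c\cdot r)\le2\|c\|\|a\|\le1$ and $\operatorname{TV}(\beta\|r\|^2)\le1$. The coefficient of $q$ has modulus at most $2\Delta$.

It remains to bound $\operatorname{TV}(q)$. By (2), $\dot q=-\Gamma q+F$, where
$$\Gamma=2\Delta-\eta\sum_j\rho_j\Delta_j^2\ge(2-\gamma)\Delta,\qquad F(t)=\sum_j\rho_j\,\eta\Delta_j\,\mathbb E_j(e+r(t)\cdot X)^2 .$$
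Both $e$ and $e+r\cdot X$ have $L^2$ norm at most $1$. Consequently $0\le F(\infty)\le\gamma$, and $f=F-F(\infty)$ satisfies
$$|f(t)|\le2\gamma\|r(t)\|\le2\gamma e^{-\Delta t}.$$
Write $q=q_1+q_2$, with
$$q_1(t)=\frac{F(\infty)}\Gamma(1-e^{-\Gamma t}),\qquad q_2(t)=\int_0^te^{-\Gamma(t-s)}f(s)\,ds.$$
The first term is monotone, with variation at most $\gamma/((2-\gamma)\Delta)$. Since $\dot q_2=f-\Gamma q_2$, the second has variation at most $2\int|f|\le4\gamma/\Delta$. Altogether,
$$\operatorname{TV}(R)\le2+\frac{2\gamma}{2-\gamma}+8\gamma\le18+\frac4{2-\gamma}. \qquad ∎$$

### B.2 Triangular sums

The following estimate is classical [12–14]. We include a proof for completeness.

**Lemma B.1.** *Let $\|A\|\le1$. Let $x_1,\dots,x_n$ be pairwise orthogonal with $\sum\|x_i\|^2\le1$, and let the same hold for $y_1,\dots,y_n$. Then $\sum_{i\le j}\langle Ax_i,y_j\rangle$ and $\sum_{i<j}\langle Ax_i,y_j\rangle$ both have modulus at most*
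$$T_n:=\frac1\pi\log n+2 .$$

*Proof.* Put $c_{ij}=\langle Ax_i,y_j\rangle$. By orthogonality, $|\sum_{i,j}z_iz_j'c_{ij}|\le1$ for all complex $z_i,z'_j$ of modulus one. In particular, $|\sum c_{ij}|\le1$ and $|\sum\sin((j-i)\vartheta)\,c_{ij}|\le1$ for every real $\vartheta$. Also $|\sum c_{ii}|\le1$.

Let $\vartheta_l=(2l-1)\pi/n$. For $1\le k<n$ we have $\sum_{l=1}^n\cos(k\vartheta_l)=0$ and
$$\cot(\vartheta/2)\sin(k\vartheta)=1+2\sum_{h=1}^{k-1}\cos(h\vartheta)+\cos(k\vartheta).$$
Hence $\operatorname{sign}(k)=\frac1n\sum_{l=1}^n\cot(\vartheta_l/2)\sin(k\vartheta_l)$ for $|k|<n$, with $\operatorname{sign}(0)=0$. It follows that
$$\Big|\sum_{i,j}\operatorname{sign}(j-i)c_{ij}\Big|\le\frac1n\sum_{l=1}^n|\cot(\vartheta_l/2)|\le\frac4\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac2\pi\log n+\frac4\pi .$$
The indicators of $i\le j$ and $i<j$ are $\frac12(1+\operatorname{sign}(j-i)\pm\mathbf 1_{i=j})$, which gives the result. ∎

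### B.3 The quadratic term

**Lemma B.2.** *Let $H\succ0$, let $A$ be symmetric with $\|A\|\le1$, and let $\|a\|\le1$. Put $r(t)=e^{-tH}a$ and $\varphi=\langle Ar,r\rangle$.*

*(a) For $0\le t_0<\dots<t_n$, we have $\sum_i|\varphi(t_i)-\varphi(t_{i-1})|\le\frac2\pi\log n+5$.*

*(b) If the spectrum of $H$ meets $\nu$ of the intervals $[2^k,2^{k+1})$, then $\operatorname{TV}(\varphi)\le\frac2\pi\log\nu+6$.*

*(c) If $A=2\Pi-I$, where $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le k$ for an integer $k\ge1$, then $\operatorname{TV}(\varphi)\le\frac2\pi\log k+9$.*

*Proof of (a).* Let $\xi,\xi'$ be independent exponential variables of mean one. Let $P_t$ be the projection onto the eigenspaces of $H$ whose eigenvalues satisfy $t\lambda<\xi$, and define $P'_t$ from $\xi'$ in the same way. Then $\mathbb EP_t=e^{-tH}$, so
$$\varphi(t)=\mathbb E\langle AP_ta,P'_ta\rangle .$$

Set $x_i=(P_{t_{i-1}}-P_{t_i})a$ for $i\le n$, and $x_{n+1}=P_{t_n}a$. Define $y_i$ likewise from $P'$. The projections decrease with $t$, so both families satisfy the hypotheses of Lemma B.1. Moreover,
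$$\varphi(t_{l-1})-\varphi(t_l)=\mathbb E\sum_{\min(i,j)=l}\langle Ax_i,y_j\rangle .$$
Let $s_l$ be the sign of this difference, and put $s_{n+1}=0$. Then
$$\sum_{l=1}^n|\varphi(t_l)-\varphi(t_{l-1})|=\mathbb E\sum_{i,j=1}^{n+1}s_{\min(i,j)}\langle Ax_i,y_j\rangle . \tag{B.1}$$
The sum inside the expectation equals $\sum_{i\le j}\langle A(s_ix_i),y_j\rangle+\sum_{j<i}\langle A(s_jy_j),x_i\rangle$. By Lemma B.1 it is at most $2T_{n+1}\le\frac2\pi\log n+5$.

*Proof of (b).* Let $a_\lambda$ be the component of $a$ in the eigenspace of $\lambda$. To each eigenvalue $\lambda\in[2^k,2^{k+1})$ assign the time $2^{-k}$. List the assigned times as $\tau_1<\dots<\tau_\nu$, and put $\tau_0=0$. Let $y_j$ be the sum of the $a_\lambda$ assigned to $\tau_j$, and let $\tilde r(t)=\sum_{j:\tau_j>t}y_j$.

An eigenvalue times its assigned time lies in $[1,2)$. Computing in each eigenspace gives
$$\int_0^\infty t\|Hr\|^2dt\le\frac14,\qquad\int_0^\infty\|r-\tilde r\|^2\frac{dt}t\le\int_0^2u\,du+\int_1^\infty e^{-2u}du\le4 .$$
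Since $\dot\varphi=-2\langle AHr,r\rangle$, Cauchy–Schwarz yields
$$\operatorname{TV}(\varphi)\le2+2\int_0^\infty|\langle AHr,\tilde r\rangle|\,dt .$$

Let $s(t)$ be the sign of $\langle AHr,\tilde r\rangle$, and define
$$x_i=\sum_\lambda s(\xi/\lambda)\,\mathbf 1\{\tau_{i-1}\le\xi/\lambda<\tau_i\}\,a_\lambda .$$
The variable $\xi/\lambda$ has density $\lambda e^{-\lambda t}$, so $\mathbb Ex_i=\int_{\tau_{i-1}}^{\tau_i}s(t)Hr(t)\,dt$. Therefore
$$\int_0^\infty|\langle AHr,\tilde r\rangle|\,dt=\mathbb E\sum_{i\le j}\langle Ax_i,y_j\rangle .$$
For each $\xi$, the vectors $x_i$ are orthogonal and their squared norms sum to at most one. Lemma B.1 gives $\operatorname{TV}(\varphi)\le2+2T_\nu$.

*Proof of (c).* Fix $\xi,\xi'$. We bound the sum in (B.1) independently of $n$.

Let $L_i=\sum_{l\le i}(\|x_l\|^2+\|y_l\|^2)\le2$. Mark the index $i$ if $\lfloor kL_i\rfloor>\lfloor kL_{i-1}\rfloor$. At most $2k$ indices are marked. Partition the indices into marked singletons and maximal unmarked runs, which gives at most $4k+1$ consecutive blocks. For an unmarked run $I$, the masses $X_I=\sum_{i\in I}\|x_i\|^2$ and $Y_I=\sum_{i\in I}\|y_i\|^2$ satisfy $X_I+Y_I\le1/k$.

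Pairs with $i$ in an earlier block than $j$ contribute
$$\sum_{I<I'}\Big\langle A\sum_{i\in I}s_ix_i,\ \sum_{j\in I'}y_j\Big\rangle\le T_{4k+1}.$$
The same bound holds for the opposite order. The marked singletons contribute at most $\sum\|x_i\|\|y_i\|\le1$.

Within a run, we use
$$|\langle Ax_i,y_j\rangle|\le2\|\Pi^{1/2}x_i\|\|\Pi^{1/2}y_j\|+|\langle x_i,y_j\rangle| .$$
All the vectors $x_i,y_j$ are images of $a$ under spectral projections of $H$. Hence $\langle x_i,y_j\rangle\ge0$, and these inner products sum to at most $1$.

For the other term, put $e_I=\sum_{i\in I,\,x_i\ne0}\langle\Pi x_i,x_i\rangle/\|x_i\|^2$, and define $e'_I$ from the $y_i$. By orthogonality, $\sum_Ie_I\le k$ and $\sum_Ie'_I\le k$. Cauchy–Schwarz gives
$$2\sum_I\sum_{i,j\in I}\|\Pi^{1/2}x_i\|\|\Pi^{1/2}y_j\|\le\sum_I2\sqrt{X_IY_I}\sqrt{e_Ie'_I}\le\frac1k\sum_I\sqrt{e_Ie'_I}\le1 .$$
Thus (B.1) is at most $2T_{4k+1}+3\le\frac2\pi\log k+9$ for every choice of times. ∎

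### B.4 Proof of Theorem 3.3

Parts (a) and (b) follow from Lemma 3.2 and the corresponding parts of Lemma B.2.

For (c), assume by symmetry that $m_+\le m_-$, and put
$$\Pi=H^{-1/2}\Big(\sum_{\sigma_j=1}\rho_j\mu_j\mu_j^\top\Big)H^{-1/2},\qquad \Delta'=\sum_{\sigma_j=1}\rho_j\Delta_j\le\Delta .$$
Then $0\preceq\Pi\preceq I$, and $\operatorname{tr}\Pi\le m_+$ because $\Pi$ has rank at most $m_+$. Moreover $A=(2\Pi-I)+2\Delta'H^{-1}$. The function $2\Delta'\langle H^{-1}r,r\rangle$ is monotone with values in $[0,2]$. By Lemma B.2(c), the quadratic term therefore has variation at most $\frac2\pi\log m_++11$.

In all three cases, the additive constant for $2\rho(1-\rho)G$ is at most $29+4/(2-\gamma)\le\frac2\pi C_\gamma$. ∎

## C Construction of the examples

For $a\in\mathbb R^p$, let $a_{\le k}$ retain its first $k$ coordinates and set the others to zero. Put $a_{>k}=a-a_{\le k}$. For a symmetric matrix $W$, write $W[x]=x^\top Wx$.

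We call $(a,W)$ *feasible* if
$$\|a\|=1,\qquad W[a]=0,\qquad\|W-\beta I\|\le1 .$$
We first show that, for any feasible pair, a homogeneous instance makes $2\rho(1-\rho)G$ follow the sequence $W[a_{\le k}]$. We then design this sequence. Throughout, $\eta\in(0,\gamma]$ is fixed.

### C.1 From matrices to mixtures

**Lemma C.1.** *If $B\succeq0$ is a $p\times p$ matrix with $B[a]=1$, there is a random vector $Z$ taking at most $p$ values such that $a\cdot Z=1$ and $\mathbb E[ZZ^\top]=B$.*

*Proof.* The vector $B^{1/2}a$ has norm one. Choose an orthonormal basis $(o_i)$ in which all its coordinates equal $p^{-1/2}$. Take $Z=\sqrt p\,B^{1/2}o_i$, with $i$ uniform. ∎

Suppose that $\|a\|=1$, and that $Z_\pm$ are finitely supported random vectors with $a\cdot Z_\pm=1$. Suppose also that $B_\pm=\mathbb E[Z_\pm Z_\pm^\top]$ satisfy $\rho B_++(1-\rho)B_-=I$. For $L\ge12^4$, let $\Lambda=\operatorname{diag}(L,L^2,\dots,L^p)$.

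Draw the group $\sigma$, then draw $Z$ with the law of $Z_\sigma$. Independently, draw a uniform sign $s$ and $g\sim\mathcal N(0,I_p)$. Set
$$x_\parallel=s\,(\Lambda^{1/2}Z+g),\qquad y=\operatorname{sign}(a\cdot\Lambda^{-1/2}x_\parallel), \tag{C.1}$$
and let $x_\perp$ be an independent standard Gaussian. This is a homogeneous instance, with two clusters for each value of $Z_+$ and each value of $Z_-$.

**Lemma C.2.** *In this instance, $\|y-s\|_2\le2L^{-1/2}$. At the times $t_k=L^{-k-1/2}$, $0\le k\le p$, the prediction (1) satisfies*
$$\|\hat y-s\,a_{>k}\cdot Z\|_2\le10L^{-1/4}.$$

*Proof.* We have $y=s\operatorname{sign}(1+a\cdot\Lambda^{-1/2}g)$. Chebyshev's inequality gives $\mathbb P(y\ne s)\le1/L$, which proves the first claim.

Let $\tilde x=\Lambda^{-1/2}x_\parallel$ and $\tilde b=\mathbb E[y\tilde x]$. Then $\mathbb E[\tilde x\tilde x^\top]=I+\Lambda^{-1}\preceq2I$, and $\mathbb E[s\tilde x]=\mathbb EZ=\mathbb E[ZZ^\top]a=a$. Hence
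$$\|\tilde b-a\|\le\sqrt2\,\|y-s\|_2\le3L^{-1/2}.$$

Since $H=\Lambda+I$, the vector $\psi=\Lambda^{1/2}\theta$ has coordinates
$$\psi_i(t)=F_i(t)\,\tilde b_i,\qquad F_i(t)=\frac{L^i}{L^i+1}\big(1-e^{-t(L^i+1)}\big)\in[0,1]. \tag{C.2}$$
For $i\le k$ we have $F_i(t_k)\le t_kL^i\le L^{-1/2}$. For $i>k$ we have $1-F_i(t_k)\le L^{-1}+e^{-\sqrt L}\le2L^{-1/2}$. Therefore $\|\psi(t_k)-a_{>k}\|\le5L^{-1/2}$.

In the notation of Appendix B.1, $\dot q=-\Gamma q+F\le\eta$, so $q(t_k)\le2L^{-1/2}$. Finally,
$$\hat y-s\,a_{>k}\cdot Z=(\psi-a_{>k})\cdot\tilde x+s\,a_{>k}\cdot\Lambda^{-1/2}g+\sqrt q\,\zeta .$$
Its $L^2$ norm is at most $5\sqrt2L^{-1/2}+L^{-1/2}+\sqrt2L^{-1/4}\le10L^{-1/4}$. ∎

**Lemma C.3.** *For every feasible pair in dimension $p$ and every $L\ge12^4$, there is a homogeneous instance with $m\le4p$, $\nu\le p$ and $\kappa\le L^{p+1}$ such that*
$$\big|2\rho(1-\rho)\,G(t_k)-W[a_{\le k}]\big|\le72L^{-1/4}\qquad(0\le k\le p).$$

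*Proof.* Define
$$B_+=\frac{I+(W-\beta I)}{2\rho},\qquad B_-=\frac{I-(W-\beta I)}{2(1-\rho)} . \tag{C.3}$$
Feasibility gives $B_\pm\succeq0$ and $B_\pm[a]=1$, and clearly $\rho B_++(1-\rho)B_-=I$. Take $Z_\pm$ from Lemma C.1 and form (C.1). The bounds on $m$ and $\nu$ are immediate, and $\kappa=1+\operatorname{tr}\Lambda\le L^{p+1}$.

By Lemma C.2 and $a\cdot Z=1$, the residual $y-\hat y$ at time $t_k$ is within $12L^{-1/4}\le1$ of $s\,a_{\le k}\cdot Z$ in $L^2$. The latter has norm at most one, so their squares differ by at most $36L^{-1/4}$ in $L^1$. Now use (A.1) and $\mathbb E[(\sigma+\beta)ZZ^\top]=W$. ∎

The times $t_k$ decrease with $k$. This affects neither variation nor alternation of signs.

### C.2 An oscillating matrix

For even $n$, define the $n\times n$ matrix
$$C_{ij}=\begin{cases}(-1)^i\,\dfrac2n\cot\dfrac{\pi(i-j)}n,&i-j\text{ odd},\\[2mm]0,&i-j\text{ even},\end{cases}$$
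and let $S_k=\sum_{i,j\le k}C_{ij}$.

**Lemma C.4.** *The matrix $C$ is symmetric, $\|C\|\le1$ and $C\mathbf 1=0$. For odd $k$, $S_k=0$. For even $k$ with $0<k<n$,*
$$S_k\ge\frac2\pi\big(\log\min\{k,n-k\}-1\big).$$

*Proof.* When $i-j$ is odd, exchanging $i$ and $j$ changes the sign of both $(-1)^i$ and the cotangent. This proves symmetry.

Summing a geometric series gives
$$(-1)^iC_{ij}=\frac2n\sum_{h=1}^{n/2-1}\sin\frac{2\pi h(i-j)}n .$$
This circulant is the discrete periodic Hilbert transform. Its eigenvalues are zero at frequencies $0$ and $n/2$, and have modulus one elsewhere. Hence $\|C\|\le1$ and $C\mathbf 1=0$.

Next,
$$S_k-S_{k-1}=(-1)^k\,\frac4n\sum_{0<l<k,\ l\text{ odd}}\cot\frac{\pi l}n .$$
We have $S_1=0$, and for even $k$ the increments at $k$ and $k+1$ cancel. So $S_k=0$ for odd $k$, and for even $k$ the value $S_k$ equals the displayed increment.

Pairing $l$ with $n-l$ shows that $S_k=S_{n-k}$, so we may assume $k\le n/2$. The function $1/x-\cot x$ increases on $(0,\pi/2]$, whence $\cot x\ge1/x-2/\pi$ there. Thus
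$$S_k\ge\frac4\pi\sum_{0<l<k,\ l\text{ odd}}\frac1l-\frac{4k}{\pi n}\ge\frac2\pi\log k-\frac2\pi. \qquad ∎$$

### C.3 Proof of Theorem 3.5

The upper bounds follow from Theorem 3.3 and (3).

For the lower bounds, let $p=2h$, let $C$ have size $p$, and put
$$a=p^{-1/2}\mathbf 1,\qquad W=C+\beta(I-aa^\top).$$
This pair is feasible because $Ca=0$. It satisfies
$$W[a_{\le k}]=\frac{S_k}p+\beta\,\frac kp\Big(1-\frac kp\Big),$$
and the second term has variation at most $1/2$ in $k$.

Using $\min\{k,p-k\}\ge k(p-k)/p$ and $\log((h-1)!)\ge(h-1)(\log h-1)$, Lemma C.4 gives
$$\sum_{l=1}^{h-1}S_{2l}\ge\frac2\pi(h-1)(\log p-3).$$
Each $S_{2l}$ lies between two zero terms, so
$$\sum_{k=1}^p\big|W[a_{\le k}]-W[a_{\le k-1}]\big|\ge\frac2\pi\Big(1-\frac1h\Big)(\log p-3)-\frac12=\frac2\pi\log p-O(1).$$

Apply Lemma C.3 with $L=(12p)^4$. The errors reduce this sum by at most $12$. We obtain a homogeneous instance with
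$$V\ge\frac{\log p-O(1)}{\pi\rho(1-\rho)},\qquad m\le4p,\qquad\nu\le p,\qquad\log\kappa\le4(p+1)\log(12p),$$
where the $O(1)$ term is absolute.

For the first statement, take $p=2\lfloor n/8\rfloor$ when $n\ge8$; smaller $n$ are absorbed by the $O(1)$ term. For the second, take the largest even $p$ with $4(p+1)\log(12p)\le\log\bar\kappa$. Then $\log p=(1+o(1))\log\log\bar\kappa$. ∎

### C.4 Proof of Theorem 3.4

**Upper bound.** Let $X=1/(2\pi\rho(1-\rho)\delta)$. Each reversal changes $G$ by at least $2\delta$. By Theorem 3.3(a), $n$ reversals therefore force $n\le X(\log n+C_\gamma)$. This first gives $n=O(X^2)$, then $n=O(X\log X)$, and finally $n\le(1+o(1))X\log X$.

**Lower bound.** The sequence in Appendix C.3 is not centred at zero, and for $\rho\ne1/2$ its drift is much larger than its oscillations. We remove the drift exactly by chaining many copies of $C$, while preserving the norm constraint.

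*The construction.* Fix an integer $J\ge3$ and an even integer $h\ge4$. Put
$$n=Jh,\qquad\chi=\frac1{1-|\beta|},\qquad\omega=\frac1{J+2\chi},\qquad\alpha=\frac{\omega(\log h-1)}{\pi n}\in(0,\omega/2].$$
Split $p=Jn+2$ coordinates into consecutive blocks $0,1,\dots,J+1$. Blocks $0$ and $J+1$ have one coordinate each, and the others have $n$ each.

Let $a$ equal $\sqrt{\chi\omega}$ on the two end coordinates and $\sqrt{\omega/n}$ elsewhere, so that $\|a\|=1$. Denote its restriction to block $i$ by $a^{(i)}$. Every $x\in\mathbb R^p$ has a unique decomposition
$$x=\sum_{i=0}^{J+1}f_ia^{(i)}+\sum_{i=1}^Jz_i,$$
where $z_i$ is supported on block $i$ and has coordinate sum zero. Then
$$\|x\|^2=\sum_{i=1}^J\|z_i\|^2+\omega\sum_{i=1}^Jf_i^2+\chi\omega\,(f_0^2+f_{J+1}^2). \tag{C.4}$$
Define $W$ through its quadratic form:
$$W[x]=\sum_{i=1}^J(C+\beta I)[z_i]+\frac{\beta\omega}2\sum_{i=0}^J(f_i-f_{i+1})^2+\Big(\frac{\beta\omega}2+\alpha\Big)(f_{J+1}^2-f_0^2).$$

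*Feasibility.* For $x=a$, all $f_i=1$ and all $z_i=0$, so $W[a]=0$. In general,
$$\begin{aligned}W[x]-\beta\|x\|^2={}&\sum_{i=1}^JC[z_i]-\beta\omega\sum_{i=0}^Jf_if_{i+1}\\&-\beta\omega\Big(\chi-\frac12\Big)(f_0^2+f_{J+1}^2)+\Big(\frac{\beta\omega}2+\alpha\Big)(f_{J+1}^2-f_0^2).\end{aligned}$$
Use $|f_if_{i+1}|\le(f_i^2+f_{i+1}^2)/2$ and $|\beta\omega/2+\alpha|\le\omega$. The modulus of the right side is at most
$$\sum_{i=1}^J\|z_i\|^2+|\beta|\omega\sum_{i=1}^Jf_i^2+(|\beta|\chi+1)\,\omega\,(f_0^2+f_{J+1}^2).$$
Since $|\beta|\chi+1=\chi$, this is at most $\|x\|^2$ by (C.4). So $(a,W)$ is feasible.

*Alternation.* Suppose that $x=a_{\le k}$ ends after $l$ coordinates of block $i\in\{1,\dots,J\}$, and put $f=l/n$. Then $f_i=f$, the earlier coefficients equal $1$, and the later ones equal $0$. Among the vectors $z_1,\dots,z_J$, only $z_i$ can be nonzero. It satisfies $\|z_i\|^2=\omega f(1-f)$ and, because $C\mathbf 1=0$, also $C[z_i]=\omega S_l/n$. Hence
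$$W[a_{\le k}]=\frac\omega nS_l+\beta\omega f(1-f)+\frac{\beta\omega}2\big((1-f)^2+f^2\big)-\frac{\beta\omega}2-\alpha=\frac\omega nS_l-\alpha .$$
By Lemma C.4, this equals $-\alpha$ for odd $l$, and is at least $\alpha$ for even $l\in[h,n-h]$.

In each block take $l=h,\dots,n-h-1$. This list starts with an even number and ends with an odd one, so the alternation continues across blocks. We obtain $J(J-2)h$ alternating values, each of modulus at least
$$\alpha=\frac{\log h-1}{\pi J(J+2\chi)h}.$$

*Choice of parameters.* Keep $J$ fixed. For small $\delta$, let $h$ be the largest even integer with $\alpha>2\rho(1-\rho)\delta$. Then
$$h=(1+o(1))\,\frac{\log(1/\delta)}{2\pi\rho(1-\rho)J(J+2\chi)\,\delta}.$$
For sufficiently large $L$, Lemma C.3 gives a homogeneous instance with
$$N_\delta\ge J(J-2)h-1=(1+o(1))\,\frac{J-2}{J+2\chi}\cdot\frac{\log(1/\delta)}{2\pi\rho(1-\rho)\,\delta}.$$
Since $J$ can be arbitrarily large, the theorem follows. ∎

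### C.5 Proof of Theorem 4.1

Put $c=\sqrt{2/\pi}$.

**Upper bound.** On a centred cluster, $\theta\cdot x_\parallel$ and $u_j\cdot x_\parallel$ are jointly Gaussian with mean zero. If the first has standard deviation $\varsigma$, then $\mathbb E_j[y\,\theta\cdot x_\parallel]\le c\varsigma$. Thus
$$\mathbb E_j(y-\theta\cdot x_\parallel)^2\ge1-2c\varsigma+\varsigma^2\ge1-c^2.$$
Taking $\theta=H^{-1}b$ and averaging over clusters gives $\|H^{-1/2}b\|^2\le2/\pi$. The function $\varphi$ of Lemma B.2 is quadratic in this vector, so the bound in part (a) improves by the factor $2/\pi$. The argument of Appendix C.4 now gives the stated upper bound.

**Lower bound.** Take a feasible pair $(a,W)$ and define $B_\pm$ by (C.3). Let group $\pm$ be one centred cluster with $\Delta_\pm=1$ and spike $\Lambda^{1/2}B_\pm\Lambda^{1/2}$. Give both groups a teacher proportional to $\Lambda^{-1/2}a$. Again $H=\Lambda+I$.

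In group $\pm$ we have $\tilde x=\Lambda^{-1/2}x_\parallel\sim\mathcal N(0,B_\pm+\Lambda^{-1})$. As $L\to\infty$,
$$\mathbb E_\pm[y\tilde x]=c\,\frac{(B_\pm+\Lambda^{-1})a}{\sqrt{1+\Lambda^{-1}[a]}}\longrightarrow cB_\pm a .$$
Hence $\tilde b\to ca$. Formula (C.2) still applies and gives $\psi(t_k)\to c\,a_{>k}$, while $q(t_k)\le\eta t_k\to0$. Using $B_\pm[a]=1$,
$$\epsilon_\pm(t_k)\longrightarrow1-2c^2a_{>k}^\top B_\pm a+c^2B_\pm[a_{>k}]=1-c^2+c^2B_\pm[a_{\le k}] .$$
Therefore $2\rho(1-\rho)G(t_k)\to\frac2\pi W[a_{\le k}]$. It remains to use the pair from Appendix C.4, with $\pi\delta/2$ in place of $\delta$. ∎

### C.6 Proof of Theorem 4.2

Let $p=n+2$ and $\omega=(1-\delta)/3$. For small $\tau>0$, let $a$ be the unit vector in the direction of $(1,\tau,\dots,\tau^{p-1})$. Define $v_i=(-1)^i\sqrt{\omega/p}$ for $i\ge2$, and choose $v_1$ so that $a\cdot v=0$. Then $v_1=O(\tau)$.

Put $z_\pm=a\pm v$. For $1\le k\le p-1$,
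$$a_{>k}\cdot z_\pm=\pm(-1)^{k+1}\sqrt{\omega/p}\;a_{k+1}\,(1+O(\tau)).$$
Fix $\tau$ small enough that $\|v\|^2\le\omega$ and that each of these numbers has sign $\pm(-1)^{k+1}$.

Since $(1-\omega)\|z_\pm\|^2\le1$, the matrices
$$B'_\pm=\frac{I-(1-\omega)z_\pm z_\pm^\top}{\omega}$$
are positive semidefinite. They also satisfy $B'_\pm[a]=1$. Let $Z_\pm$ equal $z_\pm$ with probability $1-\omega$. Otherwise, draw it from the distribution that Lemma C.1 provides for $B'_\pm$. Then $a\cdot Z_\pm=1$ and $B_+=B_-=I$. The instance (C.1) has at most $4(p+1)=4n+12$ clusters.

*The losses agree at all times.* Both groups have second-moment matrix $\Lambda+I$, and all $\Delta_j=1$. Furthermore,
$$y\,x_\parallel=\operatorname{sign}(1+a\cdot\Lambda^{-1/2}g)\,(\Lambda^{1/2}Z+g).$$
Here $g$ is independent of $(\sigma,Z)$, and $\mathbb EZ_\pm=B_\pm a=a$. So $\mathbb E_\pm[y\,x_\parallel]$ is the same for both groups. Their losses are therefore the same function of $(\theta,q)$, and $G\equiv0$ for every $L$.

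*The error rates alternate.* By Lemma C.2, at time $t_k$ we have $y\hat y\to a_{>k}\cdot Z$ in probability as $L\to\infty$. For odd $k\le p-1$, it follows that
$$\operatorname{err}_+(t_k)\le\omega+o(1),\qquad\operatorname{err}_-(t_k)\ge1-\omega-o(1).$$
For even $k$ with $2\le k\le p-1$, the groups exchange roles. Since $1-2\omega>\delta$, for large $L$ the $n+1$ times $t_{p-1}<\dots<t_1$ exhibit $n$ reversals of size $\delta$. ∎
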